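# Two-edge connected subgraphs with bounded rings: The exponent of the integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a cheapest 2-edge connected spanning subgraph in which every edge lies on a cycle of at most $K$ edges. Fortz, Mahjoub, McCormick and Pesneau based a Branch-and-Cut algorithm for it on six classes of valid inequalities. For every fixed $K$ and arbitrary nonnegative costs, we determine the growth of the worst-case integrality gap of the relaxation given by all six classes. On $n$ nodes, the gap is $\Theta(\log n)$ for $K=3$. Up to logarithmic factors, it is $n^{1/3}$ for $K=4$ and $n^{1/2}$ for $K=5,6$. For $K\ge7$ it is $n^{1-1/(2q-1)+o(1)}$, where $q=\lfloor (K+1)/4\rfloor$. The upper bounds use only the subset inequalities, so the other five classes do not improve the exponent.

## 1. Introduction

A network can recover locally from the loss of a link when that link lies on a short cycle. Exact methods for designing such networks rely on linear programming bounds, and much effort has gone into strengthening these bounds. In this paper we ask how far from the optimum they can be.

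Let $G=(V,E)$ be a complete graph with costs $c_e\ge0$, and let $K\ge3$. A *ring* is a cycle with at most $K$ edges. A solution of the *2-edge connected subgraph with bounded rings problem* (2ECSBR) is a connected spanning subgraph that is a union of rings. Such a subgraph is automatically 2-edge connected. The goal is to find a solution of minimum cost.

Fortz, Labbé and Maffioli [10] and Fortz and Labbé [8, 9] studied the node connected version, for which they introduced the metric, subset and cyclomatic inequalities. Fortz, Mahjoub, McCormick and Pesneau [11] adapted these to 2ECSBR and added the cycle and cycle partition inequalities. They gave conditions for facets, separation procedures and a Branch-and-Cut algorithm. On Euclidean instances with up to 52 nodes, the root gaps they report are at most about 10%. We know of no earlier analysis of the worst-case gap under general costs.

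Here we determine the exponent of that gap for every fixed $K$. The first values are as follows, with factors $n^{o(1)}$ omitted for $K\ge4$.

| $K$ | 3 | 4 | 5, 6 | 7–10 | 11–14 | 15–18 |
|---|---|---|---|---|---|---|
| gap | $\Theta(\log n)$ | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{4/5}$ | $n^{6/7}$ |

Our fractional solutions satisfy every inequality of every class in [11]. Hence no improvement of the separation routines for these classes can avoid the gaps. A rounding procedure shows that no family of instances has a larger exponent.

Polynomial gaps are known for related problems. Charikar, Hajiaghayi and Karloff [5] studied rounding and gap instances for Min-Rep. Dinitz and Krauthgamer [6] used Min-Rep instances to obtain a gap of $\Omega(n^{1/3-\varepsilon})$ for directed spanners. Our examples for $K=4,5,6$ use the random matching idea of this line of work, and the one for $K=4$ encodes a minimum rainbow subgraph problem [15]. Bodwin, Hoppenworth and Trabelsi [4] proved a gap of $n^{1/2-o(1)}$ for directed Steiner forest, using $n^{2-o(1)}$ demand pairs. In 2ECSBR there are at most $n$ components to connect, and any unintended short cycle may connect them. For $K\ge7$ we exclude such cycles with the convexity argument of Behrend [3], which also underlies the graphs of Ruzsa and Szemerédi [13] and of Alon, Moitra and Sudakov [1]. We apply it to successive blocks of coordinates, each block being randomized by the preceding ones.

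The paper is organized in four further sections. Section 2 describes the relaxation and states the main theorem. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 gives some concluding remarks.

We close this section with notation. We let $n=|V|$ and $x(F)=\sum_{e\in F}x_e$. The set of edges between disjoint node sets $W$ and $W'$ is $[W,W']$, and $\delta(W)=[W,V\setminus W]$. For a partition $\pi=(V_0,\dots,V_p)$ of $V$, the set of edges joining different classes is $\delta(\pi)$. Those joining cyclically consecutive classes form $C_\pi$, and $T_\pi=\delta(\pi)\setminus C_\pi$. Logarithms are to base 2. The bound $K$ is fixed, implicit constants may depend on it, and $\tilde O$ hides a factor $(\log n)^{O(1)}$. Throughout,
$$q:=\lfloor (K+1)/4\rfloor .$$

## 2. The relaxation and its integrality gap

Let $\mathcal L(G,K)$ be the set of vectors $x\in[0,1]^E$ satisfying the following inequalities of [11].

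- *Cut inequalities:* $x(\delta(W))\ge2$ for $\emptyset\ne W\subsetneq V$.
- *Cycle inequalities:* $x(T_\pi\cup([V_0,V_p]\setminus\{e\}))\ge x_e$ for $p\ge K$ and $e\in[V_0,V_p]$.
- *Subset inequalities:* $x(S)\ge1$ whenever $E\setminus S$ contains no solution.
- *Metric inequalities:* $\sum_{f\ne e}v_fx_f\ge x_e$ for $e=ij$ and node potentials $\beta$ with $\beta_i-\beta_j>K-1$, where
$$v_{kl}=\min\Big(1,\max\Big(0,\frac{|\beta_k-\beta_l|-1}{\beta_i-\beta_j+1-K}\Big)\Big).$$
- *Cyclomatic inequalities:* $x(\delta(\pi))\ge\lceil Kp/(K-1)\rceil$.
- *Cycle partition inequalities:* $(p+1-\lceil p/(K-1)\rceil)\,x(T_\pi)+x(C_\pi)\ge2p$ for $p\ge K$.

The *integrality gap* $\gamma_K(n)$ is the least $\gamma$ such that, for all $c\ge0$ and all $x\in\mathcal L(G,K)$, some solution costs at most $\gamma\, c^Tx$. Put
$$\alpha_4=\frac13,\qquad \alpha_5=\alpha_6=\frac12,\qquad \alpha_K=1-\frac1{2q-1}\quad(K\ge7).$$

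**Theorem 1.** *Let $K\ge3$ be fixed.*

1. *If $K=3$, then $\gamma_K(n)=\Theta(\log n)$.*
2. *If $4\le K\le6$, then $\Omega(n^{\alpha_K}/\log n)\le\gamma_K(n)\le\tilde O(n^{\alpha_K})$.*
3. *If $K\ge7$, then $n^{\alpha_K-o(1)}\le\gamma_K(n)\le\tilde O(n^{\alpha_K})$.*

*The upper bounds already hold for the relaxation given by $x\ge0$ and the subset inequalities.*

We begin with two lemmas, one for each direction.

**Lemma 1.** *Let $x\in[0,1]^E$ be a componentwise maximum of nonnegative combinations of incidence vectors of rings. If every cut has $x$-value at least 4, then $x$ satisfies the cut, cycle, metric, cyclomatic and cycle partition inequalities.*

*Proof.* We have $x(\delta(\pi))\ge2(p+1)$ whenever $p\ge1$. This implies the cut, cyclomatic and cycle partition inequalities.

The other two classes have the form $\sum_{f\ne e}v_fx_f\ge x_e$ with $v\ge0$. Such an inequality is preserved by nonnegative combinations and by maxima. It is therefore enough to check it for a ring $R$ containing $e$. If $R$ violated a cycle inequality, it would visit all $p+1>K$ classes. For a metric inequality, the numbers $|\beta_k-\beta_l|-1$ on the at most $K-1$ other edges of $R$ sum to at least $\beta_i-\beta_j+1-K$. Hence the coefficients of these edges sum to at least 1. $\square$

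**Lemma 2.** *Let $x\ge0$ satisfy the subset inequalities, and let $\emptyset\ne U\subsetneq V$. There is a probability distribution $\mu_U$ on the rings meeting $\delta(U)$ under which each edge $e$ is used with probability at most $Kx_e$.*

*Proof.* Let $y\ge0$ satisfy $y(R)\ge1$ for all these rings. The set $S=\{e:y_e\ge1/K\}$ meets each of them, so $E\setminus S$ contains no solution. Thus $Kx^Ty\ge x(S)\ge1$. By linear programming duality, the rings have a fractional packing of value 1 within the capacities $Kx$. $\square$

*Remark 1.* The algorithm of [11] generates only special subset inequalities $x(T_\pi)\ge1$, for which some cut has just two edges outside $T_\pi$ (see [11, Remark 3]). Every vector as in Lemma 1 satisfies these, and they can be much weaker than the full class. To see this, let $K=3$ and $N\ge4$. Put $x_e=4/N$ on a complete tripartite graph with parts of sizes $N,N,1$, and $x_e=0$ elsewhere. Give cost 0 to the edges between the large parts, cost 1 to the edges at the remaining node, and cost $2N$ to all others. Lemma 1 applies and $c^Tx=8$. However, every node of a solution lies on a triangle, so every solution costs at least $2N=n-1$.

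## 3. Lower bounds

### 3.1. Ring systems

A *ring system* consists of a graph $H$, a set $X$ of *paid* edges of $H$, and pairwise disjoint node sets $U_D$ indexed by *demands* $D$. The nodes of these sets are called *terminals*. We require that no two terminals be adjacent, and that for each $D$ the family $\mathcal R_D$ of all rings of $H$ meeting $U_D$ be nonempty.

A set $F$ *serves* $D$ if it contains all paid edges of some ring of $\mathcal R_D$. Let $\tau$ be the least size of a set serving every demand. Let $f_D(e)$ be the fraction of the rings of $\mathcal R_D$ that contain $e$, and put
$$\varphi=\sum_{e\in X}\max_D f_D(e).$$

**Lemma 3.** *For a ring system with $\varphi>0$, we have $\gamma_K(n)\ge\tau/(2\varphi)$ whenever $n\ge9K|V(H)|$.*

*Proof.* Take two disjoint copies of $H$. Create a hub for each demand and one more hub for the nonterminals. Join each node of both copies to its hub by a private *chain* of $K$ cliques on five nodes. Consecutive cliques share one node, and the two ends of the chain are at distance $K$. This uses at most $9K|V(H)|$ nodes, and we enlarge one clique to obtain exactly $n$. A hub together with its chains forms a *class*. The chain edges make each class 4-edge connected.

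Give cost 1 to the copies of paid edges and cost 0 to the other edges introduced so far. All remaining edges of $G$ cost $|X|$.

Consider a solution that avoids these remaining edges. For each $D$ it contains a ring leaving the class of $D$. A ring cannot traverse a chain, so this ring is a copy of a member of $\mathcal R_D$. The solution therefore costs at least $\tau$. As $|X|\ge\tau$, so does every other solution.

Let $x_e=1$ on the chains, $x_e=\max_Df_D(e)$ on both copies of $H$, and $x_e=0$ elsewhere. Then $c^Tx=2\varphi$. A cut that splits a class has value at least 4. Any other cut separates the class of some $D$ from the nonterminals. Every ring of $\mathcal R_D$ crosses it at least twice, so each copy of $H$ contributes at least 2. Since the chains are unions of triangles, Lemma 1 applies.

Finally, suppose that $x(S)<1$. Then $S$ contains no chain edge. Moreover, in the first copy $f_D(S)<1$ for every $D$, so $S$ misses a ring of each $\mathcal R_D$. These rings and the chains form a solution. Hence all subset inequalities hold, and $x\in\mathcal L(G,K)$. $\square$

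### 3.2. Small bounds

**Proposition 1.** *The lower bounds of Theorem 1 hold for $3\le K\le6$.*

*Proof.* For $K=3$ we use the standard gap example for set cover (see [16]). For each nonzero $j\in\mathbb F_2^d$, take a paid edge $s_jt_j$, these edges being disjoint. For each nonzero $D\in\mathbb F_2^d$, take one terminal, adjacent to $s_j$ and $t_j$ whenever $\langle D,j\rangle=1$. Then $\varphi=(2^d-1)2^{1-d}<2$. Any set of fewer than $d$ vectors is orthogonal to some nonzero $D$, so $\tau\ge d$. As $H$ has $O(2^d)$ nodes, Lemma 3 gives the bound.

For $K=4,5,6$ we construct random systems with $k\ge2$ demands, $2k^2$ paid edges and $\varphi=2$.

Let $K=4$. Take a node $h$ and paid edges $hs_i$ and $ht_i$ for $i\in\mathbb Z_{k^2}$. Choose $g_1,\dots,g_k\in\mathbb Z_{k^2}$ independently and uniformly. For every $i$, demand $D$ has a terminal $u_{D,i}$ adjacent to $s_i$ and $t_{i+g_D}$. With probability more than $1/2$ the $g_D$ are distinct. In that case $\mathcal R_D$ consists exactly of the $k^2$ rings $(u_{D,i},s_i,h,t_{i+g_D})$, and $\varphi=2$.

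A fixed set $F$ of at most $k$ paid edges contains at most $k^2/4$ pairs $(hs_i,ht_j)$. The probability that it contains a pair with $j-i=g_D$ for every $D$ is thus at most $4^{-k}$.

Now let $K\in\{5,6\}$, and take all indices in $\mathbb Z_k$. The paid edges are $s_ia_{i,y}$ and $t_jb_{j,y}$. Choose $g_D\in\mathbb Z_k$ independently and uniformly for $D\in\mathbb Z_k$, and add all edges $a_{i,y}b_{j,y+g_{j-i}}$. For all $i,j$, add a terminal $u_{ij}$ of demand $j-i$, adjacent to $s_i$ and $t_j$.

Two $s$-nodes are at distance at least 3, and so are two $t$-nodes. No $s$-node is adjacent to a $t$-node. Hence an $(s_i,t_j)$-path through a terminal other than $u_{ij}$ has at least five edges. An $(s_i,t_j)$-path without terminals has odd length. It follows that $\mathcal R_D$ consists of the $k^2$ rings
$$(u_{ij},s_i,a_{i,y},b_{j,y+g_D},t_j),\qquad j-i=D,$$
and $\varphi=2$.

Fix a set $F$ of at most $k$ paid edges. Let $n_D$ count its pairs $(s_ia_{i,y},t_jb_{j,y'})$ with $j-i=D$. Then $\sum_Dn_D\le k^2/4$. By the inequality of arithmetic and geometric means, $F$ serves all demands with probability at most $\prod_D(n_D/k)\le4^{-k}$.

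In both constructions, there are at most $2^k$ sets of at most $k/\log(2k^2+1)$ paid edges. So some outcome has $\varphi=2$ and $\tau=\Omega(k/\log k)$. The graph $H$ has $O(k^3)$ nodes for $K=4$ and $O(k^2)$ nodes for $K=5,6$. Lemma 3 completes the proof. $\square$

### 3.3. A construction for $K\ge7$

Here $q\ge2$ and $K\ge4q-1$. Fix an integer $r\ge3$, and put
$$m=(2q-2)r,\qquad \varepsilon=1/(2m+4).$$
In the rest of this section, constants may also depend on $r$. The next lemma combines the vectors with prescribed digit frequencies of Salem and Spencer [14] with the argument of Behrend [3].

**Lemma 4.** *There is a constant $\kappa$ such that, for all large $d$, there are an abelian group $\Gamma$ of order $Q=\kappa^d$, a set $B\subseteq\Gamma$ and sets $A_b\subseteq\Gamma$ for $b\in B$ with the following properties.*

1. *The sets $B$ and $A_b$ have at least $Q^{1-\varepsilon}$ elements.*
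2. *Let $1\le t\le2q$, let $b,b_1,\dots,b_t\in B$ and let $a,a'\in A_b$. If $a+b_1+\dots+b_t=a'+tb$, then $b_1=\dots=b_t=b$.*
3. *The automorphisms of $\Gamma$ that preserve $B$ act transitively on $B$.*

*Proof.* Let $\kappa=(2q+1)p$, with $p$ so large that $p>\kappa^{1-\varepsilon}$. Let $\Gamma=\mathbb Z_\kappa^d$ and $P=\{0,\dots,p-1\}^d$. Take for $B$ a largest orbit in $P$ under permutations of the coordinates. Take for $A_b$ a largest level set in $P$ of the integer inner product with $b$. Then $|B|\ge p^d/(d+1)^p$ and $|A_b|\ge p^d/(dp^2)$. This gives properties 1 and 3.

In property 2, all coordinates on both sides are less than $\kappa$, so the equation holds in $\mathbb Z^d$. Taking the inner product with $b$ gives $\sum_i\langle b_i,b\rangle=t\|b\|^2$. Since $\|b_i\|=\|b\|$, we get $\sum_i\|b_i-b\|^2=0$. $\square$

Property 2 with $a=a'$ extends factor by factor to powers of $\Gamma$ and $B$. Let
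$$\mathcal A=\{(z,z')\in\Gamma^r\times\Gamma^r:z'-z\in B^r\},\qquad N=|\mathcal A|=Q^r|B|^r.$$
Let $\Theta$ be the group of maps $z\mapsto\psi(z)+z_0$, where $z_0\in\Gamma^r$ and $\psi$ is an automorphism of $\Gamma^r$ preserving $B^r$. By property 3, $\Theta$ acts transitively on $\mathcal A$.

The demands are the tuples
$$D=(a^0,b^0,b^1,\dots,b^m)\in\Gamma^2\times B^2\times B^m.$$
Write $D[j]=(a^0,b^0,\dots,b^j)$. We make the following independent uniform choices, for $1\le i\le q$.

- At *level* $j\in\{1,\dots,m\}$, we choose a shift $g_i^j(D[j-1])\in\Gamma$ for each prefix $D[j-1]$.
- At level $m+1$, we choose a map $\theta_{i,D}\in\Theta$ for each demand $D$.

The graph $H$ has $2q$ *layers*, each a copy of $\Gamma^{m+2}\times\Gamma^r$. For each $D$ and each $w\in\Gamma^r$, it also has a path $P_{D,w}$ on $K-2q\ge3$ new nodes. One inner node of this path is a terminal of $D$.

Given $D$, choose parameters $a^j\in A_{b^j}$ for $1\le j\le m$, together with $w\in\Gamma^r$ and $b\in B^r$. For $1\le i\le q$, define $Y_i=(Y_i^0,\dots,Y_i^m)$, $Z_i$ and $Z_i'$ by
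$$\begin{aligned}
Y_i^0&=a^0+(i-1)b^0, & Y_i^j&=a^j+(i-1)b^j+g_i^j(D[j-1]),\\
Z_i&=\theta_{i,D}(w+(2i-1)b), & Z_i'&=\theta_{i,D}(w+2ib).
\end{aligned}\tag{3.1}$$
The corresponding *standard ring* of $D$ starts at the first node of $P_{D,w}$ and visits
$$(Y_1,Z_1),\ (Y_1,Z_1'),\ \dots,\ (Y_q,Z_q),\ (Y_q,Z_q')$$
in layers $1,\dots,2q$. It then moves to the last node of $P_{D,w}$ and returns along that path. Its length is $K$.

The edges of $H$ are those of the standard rings. The edges between layers $2i-1$ and $2i$ are paid, for $1\le i\le q$.

**Lemma 5.** *For every outcome of the random choices, $\mathcal R_D$ is the set of standard rings of $D$, and $\varphi\le qQ^3$.*

*Proof.* A ring through the terminal of $P_{D,w}$ contains all of $P_{D,w}$. The rest of the ring is a path from layer 1 to layer $2q$ with at most $2q$ nodes. It cannot traverse another path $P_{D',w'}$, since $K-2q+2>2q$. So it visits every layer, and has exactly one node in each. A paid edge keeps the first component fixed, so these nodes have the form $(y_1,z_1),(y_1,z_1'),\dots,(y_q,z_q')$.

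The two edges leaving $P_{D,w}$ lie on standard rings of $D$ with parameter $w$. For $1\le i<q$, the edge between layers $2i$ and $2i+1$ lies on a standard ring of some demand $D_i=(a_i^0,b_i^0,\dots,b_i^m)$. We show by induction on $j$ that $D_i[j]=D[j]$ for all $i$.

We have $y_1^0=a^0$, $y_q^0=a^0+(q-1)b^0$ and $y_{i+1}^0-y_i^0=b_i^0$. Property 2 gives $b_i^0=b^0$. Then $y_i^0=a_i^0+(i-1)b_i^0$ gives $a_i^0=a^0$.

Assume the claim for $j-1$, and let $\tilde y_i=y_i^j-g_i^j(D[j-1])$. All the demands $D_i$ use the same shifts at level $j$ as $D$ does. Therefore
$$\tilde y_1\in A_{b^j},\qquad \tilde y_{i+1}-\tilde y_i=b_i^j,\qquad \tilde y_q\in A_{b^j}+(q-1)b^j.$$
Property 2 gives $b_i^j=b^j$. This completes the induction, and shows that the $y_i$ are as in (3.1), with $a^j=\tilde y_1$ at step $j$.

Since $D_i=D$ and $\Theta$ preserves $\mathcal A$, the $2q$ consecutive differences of the sequence
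$$w,\ \theta_{1,D}^{-1}(z_1),\ \theta_{1,D}^{-1}(z_1'),\ \dots,\ \theta_{q,D}^{-1}(z_q),\ \theta_{q,D}^{-1}(z_q')$$
belong to $B^r$. The last term is $w+2qb$ for some $b\in B^r$. By property 2 all differences equal $b$, so the ring is standard.

Given $D$, any one paid edge of a standard ring determines all its parameters through (3.1). Thus $f_D(e)\le1/(Q^{m(1-\varepsilon)}N)$ for $e\in X$. As $|X|\le qQ^{m+2}N$, we obtain $\varphi\le qQ^{2+m\varepsilon}\le qQ^3$. $\square$

**Lemma 6.** *For large $Q$, some outcome of the random choices has $\tau>Q^{m-1}$.*

*Proof.* Let $s=Q^{m-1}$. We regard paid edges as elements of the fixed set $\{1,\dots,q\}\times\Gamma^{m+2}\times\mathcal A$. Let $F$ be a subset of this set of size at most $s$.

For $0\le j\le m$ and $y\in\Gamma^{j+2}$, let $n_i^j(y)$ count the elements of $F$ with index $i$ whose second component begins with $y$. With the notation of (3.1), put
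$$T_j(D)=\sum_{a^1,\dots,a^j}\ \prod_{i=1}^q n_i^j(Y_i^0,\dots,Y_i^j).$$
In particular $T_0(D)\le s^q$. Let $T_{m+1}(D)$ be the number of standard rings of $D$ whose paid edges all belong to $F$.

Fix $1\le j\le m+1$ and condition on the choices at levels below $j$. If $j\le m$, then for fixed parameters $Y_1^j,\dots,Y_q^j$ are independent and uniform in $\Gamma$, and there are at most $Q$ values of $a^j$. If $j=m+1$, then the pairs $(Z_i,Z_i')$ are independent and uniform in $\mathcal A$, and there are $N$ values of $(w,b)$. Hence
$$\mathbb E\,T_j(D)\le\lambda_jT_{j-1}(D),\qquad\text{where }\lambda_1=\dots=\lambda_m=Q^{1-q},\quad\lambda_{m+1}=N^{1-q}.$$

Let $C=4(m+1)$. Call $D$ *bad at level $j$* if $T_j(D)>C\lambda_jT_{j-1}(D)$. By Markov's inequality this has probability at most $1/C$.

Group the demands according to $D[j-1]$. The groups have equal size, and their number is
$$Q^2|B|^{j+1}\ge Q^{j+5/2}.$$
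The fractions of bad demands in the different groups are independent variables in $[0,1]$, each with mean at most $1/C$. By Hoeffding's inequality, the probability that more than a fraction $2/C$ of all demands is bad at level $j$ is at most
$$\exp(-2Q^{j+5/2}/C^2).$$

For $j\le m$, this event depends on $F$ only through $n_1^j,\dots,n_q^j$, which also determine the functions $n_i^{j-1}$. There are at most $(s+1)^{qQ^{j+2}}$ possibilities for them. For $j=m+1$, there are $\exp(O(s\log Q))$ possibilities for $F$. In either case the number is $\exp(O(Q^{j+2}\log Q))$. A union bound therefore gives an outcome in which, for every $F$ and every level, at most a fraction $2/C$ of the demands is bad.

For this outcome and any $F$, at least half of the demands are bad at no level. Let $D$ be one of them. We have $Q^mN\ge Q^{m+2r-1/2}=Q^{2qr-1/2}$ and $2qr(q-1)=qm$. Consequently
$$T_{m+1}(D)\le C^{m+1}(Q^mN)^{1-q}s^q\le C^{m+1}Q^{-(q+1)/2}<1.$$
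By Lemma 5, $F$ does not serve $D$. $\square$

**Proposition 2.** *For fixed $K\ge7$, we have $\gamma_K(n)\ge n^{\alpha_K-o(1)}$.*

*Proof.* The graph $H$ has at most $2KQ^{m+r+4}$ nodes. Given a large $n$, take the largest $Q=\kappa^d$ with $18K^2Q^{m+r+4}\le n$. Lemmas 3, 5 and 6 give
$$\gamma_K(n)\ge\frac{Q^{m-4}}{2q}=\Omega\big(n^{(m-4)/(m+r+4)}\big).$$
This holds for every fixed $r\ge3$, and the exponent tends to $(2q-2)/(2q-1)=\alpha_K$ as $r$ grows. $\square$

## 4. A rounding procedure

We build a solution by repeatedly merging components. The difficulty is to buy the expensive edges so that many components can share them. We do this by sampling nodes, at rates that depend on their positions in a ring. Sections 4.1 and 4.2 develop this tool for $K\ge4$, and Section 4.3 applies it.

Fix integers with $1\le a<b<g\le K$ and $b-a\le2q$. The *positions* of a ring of length $g$ form the set $I=\{0,\dots,g-1\}$. We write $[i,j]$ for an interval of positions. The pairs $\{i-1,i\}$ with $a<i\le b$ are called *links*.

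### 4.1. Choosing the sampling rates

Let $0\le\eta\le\nu$. We consider functions $h:2^I\to\mathbb R$ satisfying the following linear conditions.

- (H1) $h(\emptyset)=0$, and $h$ is nondecreasing and submodular.
- (H2) $h(\{0\})\le\eta$, and $h(\{i\})\le\nu$ for all $i$.
- (H3) $h([i,j])+h([0,i]\cup[j,g-1])=h(I)+h(\{i,j\})$ for all $i<j$.

Let $\Delta=\eta/2$ if $q=1$, and $\Delta=(1-1/q)(\nu+\eta)$ if $q\ge2$.

**Lemma 7.** *If $h$ satisfies (H1)–(H3), there is a vector $\rho\ge0$ indexed by $[a,b]$ such that $\rho(J)\le h(J)$ for all $J\subseteq[a,b]$, and $\rho(e)\ge h(e)-\Delta$ for every link $e$.*

*Proof.* Write $h(J\mid S)=h(J\cup S)-h(S)$, omitting braces where convenient. By (H1), this is nonnegative and nonincreasing in $S$.

Call the two sets on the left of (H3) the *arcs* of $S=\{i,j\}$. The nonnegative quantity $h(J\mid S)+h(J'\mid S)-h(J\cup J'\mid S)$ is nondecreasing in $J$ and in $J'$. By (H3) it vanishes when these are the two arcs. Hence
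$$h(J\mid S\cup J')=h(J\mid S)\quad\text{if $J$ lies in one arc of $S$ and $J'$ in the other.}\tag{4.1}$$

Let $w$ be a probability vector on the links. Let $W_i$ be the total weight of the links containing $i$, and let $J_t=\{i\in[a,b]:W_i>t\}$. By the greedy theorem for polymatroids [7], the maximum of $\sum_iW_i\rho_i$ subject to $\rho\ge0$ and $\rho(J)\le h(J)$ for all $J$ is $\int_0^\infty h(J_t)\,dt$. By the minimax theorem, it is enough to prove that for every $w$,
$$\Phi:=\sum_ew_eh(e)-\int_0^\infty h(J_t)\,dt\le\Delta .$$

We split $h(J)=h(J\mid0)+\iota(J)$, where $\iota(J)=h(0)-h(0\mid J)$. The function $\iota$ is nondecreasing, with values in $[0,\eta]$. Let $\Phi=\Phi_1+\Phi_2$ be the corresponding split, and let $r$ be a position maximizing $W_r$.

We first bound $\Phi_1$. Define $\sigma_r=h(r\mid0)$, and let $\sigma_i=h(i\mid 0,i-1)$ for $i>r$ and $\sigma_i=h(i\mid0,i+1)$ for $i<r$. Order the positions as $r,r+1,\dots,b,r-1,\dots,a$. By (4.1), $\sigma_i$ is unchanged if we also condition on all positions preceding $i$. Submodularity then gives $\sigma(J)\le h(J\mid0)$ for $J\subseteq[a,b]$, whence
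$$\int_0^\infty h(J_t\mid0)\,dt\ge\sum_iW_i\sigma_i=\sum_ew_e\sigma(e).$$
The difference $h(e\mid0)-\sigma(e)$ is 0 if $r\in e$, and at most $\nu$ otherwise. Thus $\Phi_1\le\nu(1-W_r)$.

To bound $\Phi_2$, associate with each link $e=\{l-1,l\}$ the number
$$t_e=\min\Big(\max_{a\le i\le l-1}W_i,\ \max_{l\le j\le b}W_j\Big).$$
If $t<t_e$, then $J_t$ contains positions $i\le l-1$ and $j\ge l$. By (4.1),
$$\iota(J_t)\ge\iota(\{i,j\})=\iota([i,j])\ge\iota(e).$$
For a set $Z$ of links, let $t(Z)=\max_{e\in Z}t_e$, with $t(\emptyset)=0$. Let $Z_s=\{e:\iota(e)>s\}$. We have just seen that $\iota(J_t)>s$ whenever $t<t(Z_s)$. Therefore
$$\Phi_2\le\int_0^\eta\big(w(Z_s)-t(Z_s)\big)\,ds.$$
So for some set $Z$ of links, with $\vartheta=t(Z)\le W_r$, we have
$$\Phi\le\nu(1-W_r)+\eta\,(w(Z)-\vartheta).\tag{4.2}$$

If $q=1$, there are at most two links and $W_r=1$. As $t_e\ge w_e$, we have $w(Z)-\vartheta\le1/2$, and we are done.

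Let $q\ge2$. Some set of at most $q$ positions meets all links, so $W_r\ge1/q$. Let $P$ be the shortest initial segment of links containing the links of $Z$ within $[a,r]$. Let $P'$ be the shortest final segment containing those within $[r,b]$. By the choice of $r$ and the definition of $t_e$, we have $W_i\le\vartheta$ at the left end of each link of $P$ and at the right end of each link of $P'$. Taking alternate positions, we get
$$w(Z)\le\big(\lceil |P|/2\rceil+\lceil|P'|/2\rceil\big)\vartheta.$$
If this coefficient is at most $q$, then $w(Z)-\vartheta\le1-1/q$, and (4.2) gives $\Phi\le\Delta$.

Otherwise $|P|$ and $|P'|$ are odd and sum to $2q$. The two segments then contain all links and meet at $r$. The links not containing $r$ are covered by $q-1$ positions with $W_i\le\vartheta$. Since $\vartheta\le W_r$ and $q\ge2$,
$$1\le W_r+(q-1)\vartheta\le\tfrac q2(W_r+\vartheta).$$
Now (4.2) yields
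$$\Phi\le(\nu-\eta)(1-W_r)+\eta(2-W_r-\vartheta)\le(1-1/q)(\nu+\eta).\qquad\square$$

### 4.2. Sampling the edges

Let $V_0,\dots,V_{g-1}$ be disjoint node sets. A ring $(v_0,\dots,v_{g-1})$ is *aligned* if $v_i\in V_i$ for all $i$. Its *core* is the path $v_a,\dots,v_b$. For $1\le M\le n$, let
$$L=M^{1/2}\quad\text{if }q=1,\qquad L=(nM)^{1-1/q}\quad\text{if }q\ge2.$$

We use Hoffman's error bound [12] in the following form. For each matrix $A$ there is a constant $C_A$ such that, if $Ay\le d$ is feasible and $y'$ violates each row by at most $\xi$, then $y'$ is within $C_A\xi$ of a feasible point in the maximum norm.

**Lemma 8.** *Let $\bar x\in\mathbb R_+^E$. There is a random edge set $F$, with $\Pr[e\in F]\le\tilde O(L)\bar x_e$ for all $e$, that has the following property. Let $\mu$ be any distribution on aligned rings under which $v_0$ takes at most $M$ values and each edge $e$ is used with probability at most $\bar x_e$. Then, with probability at least $1/2$, there is an aligned ring whose core lies in $F$ and each of whose edges has positive probability under $\mu$.*

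*Proof.* Let $C$ be a large constant. For an integer vector $\rho\in[0,\log n]^{[a,b]}$, a *trial* proceeds as follows. For $a\le i\le b$, each node of $V_i$ is put in a set $S_i$ independently with probability $2^{-\rho_i}$. For $a<i\le b$, the trial then takes every edge $e\in[S_{i-1},S_i]$ such that
$$2^{-\rho_{i-1}-\rho_i}\le CL\bar x_e.\tag{4.3}$$
So it takes $e$ with probability at most $CL\bar x_e$. For each of the $O(\log^Kn)$ vectors $\rho$, we perform a sufficiently large multiple of $\log^Kn$ independent trials. Let $F$ be their union. The bound on $\Pr[e\in F]$ follows.

Now fix $\mu$. We may replace it by a distribution of maximum entropy among those on aligned rings with the same edge probabilities. Then the nodes on the two arcs of $\{i,j\}$ are conditionally independent given $v_i$ and $v_j$. Otherwise, making them so would preserve all edge probabilities and increase the entropy.

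For a ring $R$ in the support and $J\subseteq I$, let $\mu(R_J)$ be the probability of agreeing with $R$ at all positions of $J$. Put $h_R(J)=-\log\mu(R_J)$. This function vanishes on $\emptyset$, is nondecreasing and satisfies (H3). For $R$ drawn from $\mu$, direct summation gives
$$\mathbb E\,2^{h_R(J\cup J')+h_R(J\cap J')-h_R(J)-h_R(J')}\le1,\qquad \mathbb E\,2^{h_R(i)}\le n,\qquad \mathbb E\,2^{h_R(0)}\le M.$$
By Markov's inequality, with probability at least $1/2$ the function $h_R$ satisfies (H1)–(H3) up to an additive constant, with $\nu=\log n$ and $\eta=\log M$. The zero function satisfies this system, and its matrix depends only on $g$. By Hoffman's bound, such an $h_R$ is within $O(1)$ of an exact solution.

Apply Lemma 7 to that solution and round $\rho$ down to integers. Note that $2^\Delta=L$, and that $\mu(R_{\{i-1,i\}})\le\bar x_e$ for the edge $e=v_{i-1}v_i$ of $R$. If $C$ is large enough, we obtain an integer vector $\rho\in[0,\log n]^{[a,b]}$ such that (4.3) holds on the core of $R$ and
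$$\mu(R_J)\,2^{\rho(J)}\le C\qquad\text{for all }J\subseteq[a,b].\tag{4.4}$$
Hence a single $\rho$ has these properties for a set $\Omega$ of rings with $\beta:=\mu(\Omega)\ge\frac12(1+\log n)^{-K}$.

In a trial for this $\rho$, let
$$Y=2^{\rho([a,b])}\sum_{R\in\Omega}\mu(R)\,\mathbf 1[v_i(R)\in S_i\text{ for all }a\le i\le b].$$
Then $\mathbb EY=\beta$. Two rings that agree in exactly the positions $J$ of $[a,b]$ contribute $\mu(R)\mu(R')2^{\rho(J)}$ to $\mathbb EY^2$. By (4.4),
$$\mathbb EY^2\le\sum_{R\in\Omega}\mu(R)\sum_{J\subseteq[a,b]}\mu(R_J)2^{\rho(J)}\le2^KC\beta.$$
Thus $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge\beta/(2^KC)$. When $Y>0$, the trial takes the core of a ring of $\Omega$. The repetitions raise this probability to at least $1/2$. $\square$

### 4.3. Merging components

Let $x\ge0$ satisfy the subset inequalities, and let $z=c^Tx$. Consider a partition of $V$ into $k\ge2$ classes. The *gain* of an edge set is the decrease in the number of classes when we merge those that it joins. If at least $j$ classes have an edge of the set leaving them, the gain is at least $j/2$.

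**Proposition 3.** *There is a union of rings with some gain $d\ge1$ and cost at most $\Lambda zd/k$. Here $\Lambda=O(1)$ if $K=3$, and $\Lambda=\tilde O(n^{\alpha_K})$ if $K\ge4$.*

*Proof.* It suffices to find a random union of rings with expected gain $\Omega(k)$ and expected cost $O(\Lambda z)$, since some outcome then has the required ratio. For each class $U$, take $\mu_U$ from Lemma 2. Write each ring in its support as $(v_0,v_1,\dots)$ with $v_0\in U$ and $v_1\notin U$.

Suppose first that $K=3$. Mark each edge $e$ independently with probability $p_e=\min(1,3x_e)$. For each marked $e$ and each $U$, independently choose at most one triangle with $v_1v_2=e$, choosing $R$ with probability $\mu_U(R)/p_e$.

For fixed $U$, the events that the various edges yield a triangle are independent, and their probabilities sum to 1. So $U$ obtains a triangle with probability more than $1/2$. The marked edges have expected cost at most $3z$. Each triangle is chosen for $U$ with probability $\mu_U(R)$, and each edge touches at most two classes. Hence the edges at the nodes $v_0$ have expected total cost at most $6z$. This settles the case $K=3$.

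Now let $K\ge4$, and put $\lambda=C_0n^{\alpha_K}$ for a large constant $C_0$. Call $e$ *cheap* if $c_e\le\lambda z/k$, and *expensive* otherwise. The expensive edges have total $x$-value at most $k/\lambda$. A ring of cheap edges with positive gain would prove the proposition, so we assume that
$$\text{no ring of cheap edges meets two classes.}\tag{4.5}$$
Every ring in the support of $\mu_U$ then has an expensive edge, which implies $1\le Kk/\lambda$. Setting $M=2n/k$, we get
$$M\le2Kn/\lambda.\tag{4.6}$$

*Selecting rings of one type.* Let $y_v$ be $K$ times the $x$-value of the expensive edges at $v$, so that $y(V)\le2Kk/\lambda$. At least $k/2$ classes have at most $M$ nodes. For these classes, keep the rings that have no expensive edge at $v_0$. Their total mass under the distributions $\mu_U$ is at least $k/2-y(V)\ge k/4$.

The *type* of such a ring is $(g,a,b)$, where $g$ is its length and $v_a,v_b$ are the first and last of its nodes that meet one of its expensive edges. Thus $1\le a<b<g$. As in colour coding [2], assign the nodes independently and uniformly to sets $V_0,\dots,V_{K-1}$. A ring becomes aligned with probability at least $K^{-K}$. We can therefore fix an assignment and a type for which the aligned rings of that type have total mass at least $\zeta k$, where $\zeta=K^{-K-3}/4$. Call these rings *selected*. Their edges outside the core are cheap.

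*Bounding the length of the core.* We claim that $b-a\le2q$. This is clear for $K=4$. Let $K\ge5$, and suppose that $g-(b-a)\le K/2$.

For $u\in V$, let $p_u$ be the mass of the selected rings with $v_0=u$. Let $S_u$ and $T_u$ be the sets of their nodes $v_a$ and $v_b$, respectively. Each of these rings has an expensive edge at $v_a$ and one at $v_b$. Hence $p_u\le y(S_u)$ and $p_u\le y(T_u)$.

For $(s,t)\in S_u\times T_u$, pieces of two selected rings form a cheap $(t,s)$-path through $u$ of length $g-(b-a)$. It is a path because its nodes lie in different sets $V_i$. Its only node in $V_0$ is $u$, and its edge from $u$ to $V_1$ joins two classes.

If $(s,t)$ also belonged to $S_{u'}\times T_{u'}$ with $u'\ne u$, we would have a second such path avoiding $u$. That edge would then lie on a cheap cycle of length at most $K$, contrary to (4.5). So the sets $S_u\times T_u$ are pairwise disjoint. By the Cauchy–Schwarz inequality,
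$$\frac{(\zeta k)^2}{n}\le\sum_up_u^2\le\sum_uy(S_u)y(T_u)\le y(V)^2\le\Big(\frac{2Kk}\lambda\Big)^2.$$
This is impossible for $C_0>2K/\zeta$, since $\alpha_K\ge1/2$. Therefore $b-a<g-K/2\le K/2\le2q+1$, which proves the claim.

*Buying the cores.* For at least $\zeta k/2$ classes $U$, the selected rings have mass at least $\zeta/2$ under $\mu_U$. Condition each of these distributions on the selected rings. Lemma 8 applies to all of them with $\bar x=2Kx/\zeta$ and the same random set $F$.

By (4.6), $L=O(\lambda)$. For $q=1$ this follows from $\alpha_K\ge1/3$, and for $q\ge2$ from the identity $(2-\alpha_K)(1-1/q)=\alpha_K$. Thus $\mathbb E\,c(F)=\tilde O(\lambda)z$.

With probability at least $1/2$, each such class $U$ obtains a ring as in Lemma 8. Every edge of this ring occurs, in the same position, on a selected ring of $U$. So the ring leaves $U$, and its edges outside the core are cheap. Take one ring for each successful class. Their union costs at most $c(F)+K\lambda z$, and its expected gain is at least $\zeta k/8$. $\square$

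*Proof of Theorem 1.* The lower bounds are Propositions 1 and 2. For the upper bounds, start from the partition into single nodes. Apply Proposition 3 and merge classes until one class remains. The rings obtained form a solution. A step from $k$ classes to $k-d$ costs at most
$$\Lambda z\frac dk\le\Lambda z\Big(\frac1k+\dots+\frac1{k-d+1}\Big).$$
The total cost is therefore $O(\Lambda z\log n)$. $\square$

## 5. Concluding remarks

For every fixed $K$ and arbitrary nonnegative costs, we have determined the exponent of the integrality gap of the relaxation of [11]. The gap is logarithmic for triangles and polynomial from $K=4$ on, with exponent $1-2/K+O(1/K^2)$ as $K$ grows. The same exponent is reached by the subset inequalities alone. A smaller one requires inequalities that are not implied by the six known classes.

Our examples do not satisfy the triangle inequality, so they are consistent with the small gaps observed on Euclidean instances. They also give no hardness of approximation. It would be interesting to find an efficiently separable class of inequalities that cuts off the fractional points of Section 3, starting with $K=4$.
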